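\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{rem}[teo]{Remark}
\newtheorem{example}[teo]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\newcommand{\ii}{\mathrm i}
\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\RPP}{\left]0,+\infty\right[}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\zer}{zer}
\numberwithin{equation}{section}

\title[Limits of linesearch for Forward-Reflected-Backward]{No linesearch makes the Forward-Reflected-Backward algorithm converge for all continuous monotone operators}
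\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this article, we ask how much the choice of step-sizes can do for the forward-reflected-backward (FRB) algorithm when the monotone forward operator is only continuous. Mu\~noz Garc\'ia and Rold\'an (2026) introduced a linesearch for this setting and proved weak convergence when the step-sizes stay away from zero or the operator is uniformly continuous on weakly compact sets. We show that no other linesearch can remove this hypothesis. We construct a continuous monotone operator on $\ell^2$, which has zeros and linear growth and comes from a $C^1$ convex-concave function, with the following property: from all finitely supported initial points, and for \emph{every} sequence of positive step-sizes, no subsequence of FRB converges weakly to a zero. If the step-sizes are square summable, the residual stays away from zero. Otherwise, the norm of the iterates tends to infinity. The same holds for Tseng's forward-backward-forward (FBF) algorithm and for variants of both methods with two comparable step-sizes. In finite dimension, where continuity suffices, we show that it cannot be relaxed to local boundedness. For a discontinuous piecewise linear monotone operator on $\R^5$ and an open set of initial points, no positive step-sizes make FBF, or FRB started with $x_{-1}=x_0$, converge to a solution.
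\end{abstract}

\maketitle

\section{Introduction}

Let $\HH$ be a real Hilbert space, let $A\colon\HH\to2^\HH$ be maximally monotone, and let $B\colon\HH\to\HH$ be monotone. Splitting methods look for a zero of $A+B$ by combining resolvents of $A$ with evaluations of $B$. Two standard methods which do not need $B$ to be cocoercive are the forward-backward-forward (FBF) algorithm of Tseng \cite{Tseng} and the forward-reflected-backward (FRB) algorithm of Malitsky and Tam \cite{MT}. For $A=0$ they are the extragradient method \cite{Korpelevich} and Popov's method \cite{Popov}, respectively. Both converge weakly with a small constant step-size if $B$ is Lipschitz continuous and a solution exists. Without Lipschitz continuity, the step-sizes are usually found by a linesearch.

The linesearch for FRB in \cite{MT} covers locally Lipschitz operators in finite dimension. Mu\~noz Garc\'ia and Rold\'an \cite{MR} took up the problem of making FRB converge for merely continuous operators. They showed that the linesearch in \cite{MT} may not stop, and they designed one that always does. Their convergence result \cite[Theorem~4.5]{MR} retains one additional hypothesis: the accepted step-sizes must stay away from zero, or $B$ must be uniformly continuous on weakly compact sets. The second condition is automatic in finite dimension. Hypotheses of this kind go back to \cite[Theorem~3.4]{Tseng}, and the same alternative appears in \cite[Theorem~2.3]{BD} and in the recent primal-dual method of \cite{ABGR}. Since a better linesearch cured the lack of termination, one may hope that a still better one would remove this hypothesis as well.

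In this article, we prove that this is impossible. We construct one continuous monotone operator $B$ on $\ell^2$, with a zero $\widehat x$ and with $\|Bx\|\le8\|x-\widehat x\|$, which defeats all positive step-size sequences $(\gamma_n)_{n\in\N}$ at once. With $A=0$ and any finitely supported initial points, the iterates of FRB and of FBF satisfy
\[
\sum_{n\in\N}\gamma_n^2=+\infty\ \Rightarrow\ \|x_n\|\to+\infty,
\qquad\qquad
\sum_{n\in\N}\gamma_n^2<+\infty\ \Rightarrow\ \inf_{n\ge1}\|Bx_n\|>0,
\]
and in neither case does a subsequence converge weakly to a solution (Theorem~\ref{teo:main} and Corollary~\ref{cor:main}). The step-sizes need not pass any test. They may be unbounded, random, or chosen with full knowledge of $B$. We also show that the finite-dimensional case of \cite[Theorem~4.5]{MR} cannot be extended from continuous to locally bounded operators by any choice of positive step-sizes, when FRB is started with $x_{-1}=x_0$ (Theorem~\ref{teo:finite}).

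The negative results that we know are of a different nature. Example~3.2 in \cite{MR} concerns one particular linesearch, and Shehu \cite{Shehu} shows that the bound $1/(2L)$ on constant step-sizes is sharp for $L$-Lipschitz operators. In the classical examples of \cite{Baillon,GL,Guler}, weak convergence holds and only strong convergence fails. We borrow from them the idea of letting a part of the trajectory escape along an orthonormal sequence. We also use the observation, familiar from the proximal point algorithm \cite{BL}, that square summable step-sizes cannot damp a rotation, and we use the augmented Lagrangian of \cite{Rock73}. The main new step is a mechanism which makes the iterates unbounded for all the remaining step-size sequences.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:prob} states the problem and a recurrence which contains both FRB and FBF. The continuous example is constructed and analyzed in Section~\ref{sec:main}, and the finite-dimensional one in Section~\ref{sec:finite}. Section~\ref{sec:conclu} closes the article.

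\section{Preliminaries}\label{sec:pre}

We write $\scal{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and the norm of a real Hilbert space. We regard $\CC$ as the Euclidean plane, with imaginary unit $\ii$. An operator $B\colon\HH\to\HH$ is monotone if $\scal{Bx-By}{x-y}\ge0$ for all $x$ and $y$, and $\zer B$ is its set of zeros. If $B$ is monotone and continuous, it is maximally monotone \cite[Corollary~20.28]{BC}. If $\Phi\colon\HH_1\times\HH_2\to\R$ is convex in the first variable and concave in the second, its \emph{saddle operator} $\partial_1\Phi\times\partial_2(-\Phi)$ is monotone, and the zeros of this operator are the saddle points of $\Phi$ \cite{Rock70}.

We set $t_+=\max\{t,0\}$. Positive parts and inequalities between real sequences are understood coordinatewise. Nonnegative sequences have nonnegative inner products, so that
\begin{equation}\label{eq:positive}
u_0,\dots,u_{n-1}\ge0\ \text{ and }\ u\ge\sum_{k<n}u_k
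\quad\Rightarrow\quad \|u\|^2\ge\sum_{k<n}\|u_k\|^2.
\end{equation}

Every $p\in\ell^2(\Z)$ has the form $p_j=(2\pi)^{-1/2}\int_{-\pi}^{\pi}\widehat p(\xi)\exp(\ii j\xi)\,d\xi$, with $\|\widehat p\|_{L^2}=\|p\|$. We denote by $D\colon\ell^2(\Z)\to\ell^2(\Z)$ the operator which multiplies $\widehat p(\xi)$ by $\ii\xi$. It maps real sequences to real sequences, $D^*=-D$, and $\|D\|=\pi$. The next lemma provides wide nonnegative waves which travel to the right without losing their shape.

\begin{lem}\label{lem:packet}
Let $\rho\in\left]0,1\right]$ and $m\in\N$. There exists a $C^\infty$ curve $\psi\colon\R\to\ell^2(\Z)$ such that $\dot\psi=-D\psi$ and, for every $t\in\R$,
\begin{equation}\label{eq:packet}
\psi(t)\ge0,\qquad\|\psi(t)\|=1,\qquad\|\dot\psi(t)\|\le\rho,\qquad\|\ddot\psi(t)\|\le\rho,\qquad\sum_{j\le m+t}\psi_j(t)^2\le\rho^2.
\end{equation}
\end{lem}

\begin{proof}
Let $\chi(\xi)=\kappa(\rho-|\xi|)_+$, where $\kappa>0$ is such that $\|\chi\|_{L^2}=1$, and consider the Fej\'er kernel
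\[
F(s)=\frac1{\sqrt{2\pi}}\int_{-\pi}^\pi\chi(\xi)\exp(\ii s\xi)\,d\xi=\frac{4\kappa}{\sqrt{2\pi}}\,\frac{\sin^2(\rho s/2)}{s^2}\ge0.
\]
Given $R>0$, set $\psi_j(t)=F(j-t-m-R)$, that is, $\widehat{\psi(t)}(\xi)=\chi(\xi)\exp(-\ii(t+m+R)\xi)$. Differentiation in $t$ multiplies this function by $-\ii\xi$, and $|\xi|\le\rho\le1$ on its support. This gives all the assertions but the last. The last sum is at most $(8\kappa^2/\pi)\sum_{k\in\N}(R+k)^{-4}$, which is below $\rho^2$ for $R$ large.
\end{proof}

\section{Problem Formulation}\label{sec:prob}

Our examples use $A=0$, so it is enough to consider equations.

\begin{pro}\label{prob:main}
Let $\HH$ be a real Hilbert space and let $B\colon\HH\to\HH$ be a monotone operator with $\zer B\neq\varnothing$. Find $x\in\HH$ such that $Bx=0$.
\end{pro}

For continuous $B$, this is an instance of \cite[Problem~3.1]{MR}. Given $(x_{-1},x_0)\in\HH^2$ and positive step-sizes $(\gamma_n)_{n\ge-1}$, FRB reads
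\begin{equation}\label{eq:FRB}
(\forall n\in\N)\quad\left\lfloor
\begin{aligned}
&v_n=Bx_n-Bx_{n-1}\\
&x_{n+1}=x_n-\gamma_nBx_n-\gamma_{n-1}v_n,
\end{aligned}\right.
\end{equation}
and FBF reads
\begin{equation}\label{eq:FBF}
(\forall n\in\N)\quad x_{n+1}=x_n-\gamma_nB(x_n-\gamma_nBx_n).
\end{equation}
The linesearch of \cite{MR} takes for $\gamma_n$ the first term of a decreasing geometric sequence such that
\begin{equation}\label{eq:LS}
\gamma_n\|v_{n+1}\|\le\theta\big(\|x_{n+1}-x_n\|+\gamma_{n-1}\|v_n\|\big).
\end{equation}
Suppose that $B$ is continuous and that $\theta>0$ satisfies $\theta^2+3(\theta/2)^{2/3}<1$. By \cite[Theorem~4.5]{MR} and its proof, the resulting iterates are bounded, and they converge weakly to a solution if $\liminf\gamma_n>0$ or if $B$ is uniformly continuous on weakly compact sets.

Whatever test a linesearch uses, it affects \eqref{eq:FRB} only through the positive numbers that it returns. We therefore leave the step-sizes free, and we treat both methods through the following recurrence.

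\begin{algo}\label{alg:main}
In the context of Problem~\ref{prob:main}, let $\Lambda\ge1$, let $(y_{-1},z_0)\in\HH^2$, and let $(\gamma_n)_{n\in\N}$ and $(\lambda_n)_{n\in\N}$ be arbitrary sequences in $\RPP$ such that $\gamma_n/\Lambda\le\lambda_n\le\Lambda\gamma_n$. Iterate
\begin{equation}\label{eq:algo}
(\forall n\in\N)\quad\left\lfloor
\begin{aligned}
&\text{choose }\widetilde y_n\in\{y_{n-1},z_n\}\\
&y_n=z_n-\lambda_nB\widetilde y_n\\
&z_{n+1}=z_n-\gamma_nBy_n.
\end{aligned}\right.
\end{equation}
We set $V_n=\sum_{0\le k<n}\gamma_k^2$.
\end{algo}

\begin{rem}\label{rem:instances}
Let $\lambda_n=\gamma_n$. FBF is the case $\widetilde y_n=z_n=x_n$, where we put $y_{-1}=x_0$. FRB is the case $\widetilde y_n=y_{n-1}=x_n$ and $z_n=x_n-\gamma_{n-1}v_n$. For constant step-sizes, this rewriting appears in \cite[Remark~2.1]{MT}.
\end{rem}

The quantity $V_n$ limits both how fast the iterates can grow and how fast a rotation can be damped.

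\begin{lem}\label{lem:growth}
In the context of Algorithm~\ref{alg:main}, suppose that there is $K>0$ such that $\|Bx\|\le K\|x\|$ for every $x\in\HH$. Then, for every $n\in\N$, the following hold.
\begin{enumerate}
\item\label{lem:growth1} $\max\{\|z_n\|,\|y_{n-1}\|\}\le2\max\{\|z_0\|,\|y_{-1}\|\}\exp(9K^2\Lambda^2V_n)$.
\item\label{lem:growth2} If $\scal{Bx}{x}=0$ for every $x$, $y_{-1}=z_0$, and $20K\Lambda\sqrt{V_n}\le1$, then $\min\{\|z_n\|,\|y_n\|\}\ge\|z_0\|/2$.
\end{enumerate}
\end{lem}

\begin{proof}
Set $\alpha_k=K\Lambda\gamma_k$ and $M_k=\max\{\|z_k\|,\|y_{k-1}\|/2\}$. Since $\|\widetilde y_k\|\le2M_k$, \eqref{eq:algo} gives
\begin{equation}\label{eq:onestep}
\|y_k-z_k\|\le2\alpha_kM_k,\qquad\|y_k\|\le(1+2\alpha_k)M_k,\qquad\|z_{k+1}-y_k\|\le\alpha_k(3+2\alpha_k)M_k.
\end{equation}
Moreover, expanding the squares,
\begin{equation}\label{eq:energy}
\|z_{k+1}\|^2=\|z_k\|^2-2\gamma_k\scal{By_k}{y_k}-\|y_k-z_k\|^2+\|z_{k+1}-y_k\|^2.
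\end{equation}

(\ref{lem:growth1}) Since $B0=0$, monotonicity gives $\scal{By_k}{y_k}\ge0$. Hence $\|z_{k+1}\|^2\le(1+18\alpha_k^2+8\alpha_k^4)M_k^2$. Also $\|y_k\|/2\le(1+\alpha_k^2)M_k$. Thus $M_{k+1}\le(1+9\alpha_k^2)M_k$ and $M_n\le M_0\exp(9K^2\Lambda^2V_n)$.

(\ref{lem:growth2}) Here $\sum_{k<n}\alpha_k^2\le1/400$. So $\alpha_k\le1/20$ for $k<n$, and $M_k\le1.1\|z_0\|$ for $k\le n$. By \eqref{eq:onestep} and \eqref{eq:energy}, $\|z_n\|^2\ge\|z_0\|^2-4\sum_{k<n}\alpha_k^2M_k^2$, whence $\|z_n\|\ge0.9\|z_0\|$. The last inequality in \eqref{eq:onestep} gives $\|z_n-\widetilde y_n\|\le0.2\|z_0\|$, a bound which is trivial for $n=0$. Since $B\widetilde y_n$ is orthogonal to $\widetilde y_n$,
\[
\|y_n\|\ge\|\widetilde y_n-\lambda_nB\widetilde y_n\|-\|z_n-\widetilde y_n\|\ge\|z_n\|-2\|z_n-\widetilde y_n\|\ge\|z_0\|/2.\qedhere
\]
\end{proof}

\section{Main Results}\label{sec:main}

We first describe the role of the five components $(p,r,q,c,w)$ of the example. The component $w$ consists of rotations, which rule out square summable step-sizes. The coordinates of $c$ are clocks. They advance at small constant speeds, so that the constraints $q_{j,k}+c_{j,k}\le0$ are violated one after another, at times $k2^{-j}$. Unless a step is very short, it overshoots one of these times, and the constraint pushes $q$ down by an amount proportional to the step-size and to a multiplier $p_j$. Nothing ever pushes $q$ up, so these errors accumulate.

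To obtain a continuous operator, each multiplier serves only finitely many constraints. The multipliers must therefore be carried to larger and larger indices $j$. This is done by the pair $(p,r)$, which follows a wave equation.

\begin{example}\label{ex:main}
Let $I=\{(j,k)\in\N^2\mid j\ge1,\ k\le j2^j\}$ and let
\[
\HH=\ell^2(\Z)\times\ell^2(\Z)\times\ell^2(I)\times\ell^2(I)\times\ell^2(\N\smallsetminus\{0\};\CC).
\]
The components of $x=(p,r,q,c,w)\in\HH$ are also written $p(x),\dots,w(x)$. For $q\in\ell^2(I)$ and $j\ge1$, $q_j$ denotes the finite vector $(q_{j,k})_{0\le k\le j2^j}$. On such vectors, define
\[
h_j(\xi)=\max_{\eta\ge0,\ \|\eta\|\le1}\Big(\scal{\xi}{\eta}-\frac{4^{-j}}2\|\eta\|^2\Big).
\]
This function is convex and $C^1$, and its gradient is the maximizer, which is the projection of $4^j\xi$ onto the feasible set. Thus
\begin{equation}\label{eq:h}
0\le h_j(\xi)\le\|\xi\|\qquad\text{and}\qquad\nabla h_j(\xi)=\frac{\xi_+}{\max\{4^{-j},\|\xi_+\|\}}.
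\end{equation}
For $x\in\HH$ and $(j,k)\in I$, set
\begin{equation}\label{eq:parts}
\begin{aligned}
\mu_j(x)&=\big(p_j+h_j(q_j+c_j)\big)_+,&\qquad f_j(x)&=\mu_j(x)-p_j=\max\{h_j(q_j+c_j),-p_j\},\\
g_j(x)&=\mu_j(x)\nabla h_j(q_j+c_j),&b_{j,k}(x)&=\max\{c_{j,k},-2^{-j}\},
\end{aligned}
\end{equation}
and set $f_j(x)=0$ for $j\le0$. Note that $f(x)\ge0$ and $g(x)\ge0$. The operator is
\begin{equation}\label{eq:B}
Bx=\Big(Dr-f(x),\ Dp,\ g(x),\ g(x)+b(x),\ (\ii2^{-l}w_l)_{l\ge1}\Big).
\end{equation}
We also set $Sx=(Dr,Dp,0,0,0)$, so that $S^*=-S$ and $\|S\|=\pi$.

For $m\ge1$, let $\psi^m$ be the curve given by Lemma~\ref{lem:packet} for this $m$ and for $\rho_m=\exp(-3^m)$. Define a point $a$ by
\begin{equation}\label{eq:a}
p(a)=\sum_{m\ge1}\frac{\psi^m(0)}{m^2},\quad r(a)=0,\quad q_{j,k}(a)=2^{-j},\quad c_{j,k}(a)=-2^{-j}(1+k2^{-j}),\quad w_l(a)=\frac1l.
\end{equation}
It belongs to $\HH$ because $\sum_j(j2^j+1)4^{-j}(1+j)^2<+\infty$. Finally, $\HH_{00}$ denotes the dense subspace of points with finitely many nonzero coordinates.
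\end{example}

\begin{prop}\label{prop:B}
In the context of Example~\ref{ex:main}, the following hold.
\begin{enumerate}
\item\label{prop:B1} $B\colon\HH\to\HH$ is continuous and weakly sequentially continuous, and $\|Bx\|\le8\|x\|$ for every $x\in\HH$.
\item\label{prop:B2} $B$ is the saddle operator of a $C^1$ convex-concave function, and it is maximally monotone.
\item\label{prop:B3} $0\in\zer B$, and $w(x)=0$ for every $x\in\zer B$.
\item\label{prop:B4} If $x-x'\in\HH_{00}$, then $Bx-Bx'\in\HH_{00}+\ran S$.
\end{enumerate}
\end{prop}

\begin{proof}
The operator $B-S$ acts separately and continuously on the finite-dimensional blocks $(p_j,q_j,c_j)$, $j\ge1$, and $w_l$, $l\ge1$, and its other coordinates vanish. This gives (\ref{prop:B4}), and (\ref{prop:B3}) is read from \eqref{eq:B}.

(\ref{prop:B1}) By \eqref{eq:h}, $|f_j(x)|$ and $\|g_j(x)\|$ are at most $\sqrt3\,\|(p_j,q_j,c_j)\|$. Also $|b_{j,k}(x)|\le|c_{j,k}|$. Hence the norm of each block of $(B-S)x$ is at most $4$ times the norm of the same block of $x$, and $\|Bx\|\le(4+\pi)\|x\|$. If $x^n$ converges weakly to $x$, then $(B-S)x^n$ is bounded and converges blockwise, hence weakly, to $(B-S)x$. If $x^n\to x$ in norm, the tails of the $x^n$ are uniformly small, hence so are those of the $(B-S)x^n$, and the convergence is in norm.

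(\ref{prop:B2}) Define
\[
\Phi(x)=\scal{Dp}{r}+\frac12\sum_{j\ge1}\big(\mu_j(x)^2-p_j^2\big)+\sum_{(j,k)\in I}\int_0^{c_{j,k}}\max\{t,-2^{-j}\}\,dt-\sum_{l\ge1}2^{-l}\re w_l\,\im w_l.
\]
The term $\frac12(\mu_j^2-p_j^2)$ is the augmented Lagrangian \cite{Rock73} of the constraint $h_j(q_j+c_j)\le0$. It is convex in $(q_j,c_j)$, being a nondecreasing convex function of a convex function. It is concave in $p_j$, because its derivative $f_j$ is nonincreasing in $p_j$. Thus $\Phi$ is convex in $(r,q,c,\re w)$ and concave in $(p,\im w)$. Let $\widetilde B$ be $B$ with the signs of the $(p,\im w)$ coordinates reversed. The formula $\Phi(x+u)-\Phi(x)=\int_0^1\langle\widetilde B(x+tu)\mid u\rangle\,dt$ holds term by term, and the blockwise bound above allows us to sum it. Since $\widetilde B$ is continuous, $\Phi$ is $C^1$ with gradient $\widetilde B$. Hence $B$ is its saddle operator. Being monotone and continuous, $B$ is maximally monotone.
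\end{proof}

Until the end of the proof of Theorem~\ref{teo:main}, we apply Algorithm~\ref{alg:main} to the operator \eqref{eq:B}, with
\begin{equation}\label{eq:start}
y_{-1},\,z_0\in a+\HH_{00}+\ran S.
\end{equation}
Write $z_0=a+u+Su'$ with $u\in\HH_{00}$ and $u'\in\HH$. Fix an integer $j_0\ge1$ such that $p_j(u)=r_j(u)=0$ for $j>j_0$, and such that $y_{-1}$, $z_0$, and $a$ have the same coordinates $q_j$, $c_j$, and $w_j$ for $j>j_0$. The letter $C$ denotes positive constants which may change from line to line. They depend only on $y_{-1}$, $z_0$, and $\Lambda$, and never on the step-sizes or on the choices of $\widetilde y_n$. We attach the time $t_n$ to $z_n$ and the time $s_n$ to $y_n$, where
\[
t_n=\sum_{0\le k<n}\gamma_k,\qquad s_{-1}=0,\qquad s_n=t_n+\lambda_n.
\]

We first show that the multipliers with large indices cannot all be small. It is essential that the bound depends on $V_{n+1}$ and not on the elapsed time, so that nothing is gained by waiting with tiny steps.

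\begin{prop}\label{prop:wave}
For every $n\in\N$ and every integer $m\ge j_0$,
\[
\Big(\sum_{j>j_0+s_n}\big(p_j(y_n)\big)_+^2\Big)^{1/2}\ge\frac1{2m^2}-C\rho_m\exp(CV_{n+1}),
\]
where $C$ does not depend on $n$ or $m$.
\end{prop}

\begin{proof}
Write $\psi=\psi^m$ and $\rho=\rho_m$, and define
\[
\varphi(t)=\tfrac12\big(\psi(t)+\psi(2s_n-t),\ \psi(t)-\psi(2s_n-t),\ 0,\ 0,\ 0\big).
\]
Then $\dot\varphi=-S\varphi$, $p(\varphi(t))\ge0$, and $\varphi(s_n)=(\psi(s_n),0,0,0,0)$. By \eqref{eq:packet} and the parallelogram law, $\|\dot\varphi(t)\|\le\rho$ and $\|\ddot\varphi(t)\|\le\rho$. Since $f\ge0$, for every $x\in\HH$ and $t\in\R$,
\begin{equation}\label{eq:test}
\scal{Bx}{\varphi(t)}=\scal{Sx}{\varphi(t)}-\scal{f(x)}{p(\varphi(t))}\le\scal{x}{\dot\varphi(t)}.
\end{equation}
For $0\le k<n$, it follows from \eqref{eq:algo}, \eqref{eq:test}, and Taylor's formula that
\begin{align*}
\scal{z_{k+1}}{\varphi(t_{k+1})}&-\scal{z_k}{\varphi(t_k)}\\
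&\ge\scal{z_k}{\varphi(t_{k+1})-\varphi(t_k)-\gamma_k\dot\varphi(t_{k+1})}+\gamma_k\scal{z_k-y_k}{\dot\varphi(t_{k+1})}\\
&\ge-\rho\gamma_k^2\big(\tfrac12\|z_k\|+8\Lambda\|\widetilde y_k\|\big).
\end{align*}
In the same way,
\begin{align*}
\scal{y_n}{\varphi(s_n)}-\scal{z_n}{\varphi(t_n)}
&\ge\scal{z_n}{\varphi(s_n)-\varphi(t_n)}-\lambda_n\scal{\widetilde y_n}{\dot\varphi(s_n)}\\
&\ge-\rho\lambda_n\big(\|z_n\|+\|\widetilde y_n\|\big).
\end{align*}
By Lemma~\ref{lem:growth}(\ref{lem:growth1}), the norms of $z_k$, $\widetilde y_k$, and $y_k$ are at most $C\exp(CV_{n+1})$ for $k\le n$. Moreover, $\lambda_n\le\Lambda\sqrt{V_{n+1}}$. Adding the above inequalities, we obtain
\begin{equation}\label{eq:wave1}
\scal{p(y_n)}{\psi(s_n)}\ge\scal{z_0}{\varphi(0)}-C\rho\exp(CV_{n+1}).
\end{equation}

All the waves are nonnegative, so \eqref{eq:a} gives $\scal{a}{\varphi(0)}\ge\|\psi(0)\|^2/(2m^2)=1/(2m^2)$. By the last inequality in \eqref{eq:packet} at $t=0$ and $t=2s_n$, the part of $\varphi(0)$ with indices $j\le j_0$ has norm at most $\rho$. Since $\scal{Su'}{\varphi(0)}=\scal{u'}{\dot\varphi(0)}$, we deduce
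\begin{equation}\label{eq:wave2}
\scal{z_0}{\varphi(0)}\ge\frac1{2m^2}-\rho\big(\|u\|+\|u'\|\big).
\end{equation}
Finally, we split the left-hand side of \eqref{eq:wave1} at $j_0+s_n$ and use \eqref{eq:packet} at $t=s_n$ to get
\begin{equation}\label{eq:wave3}
\scal{p(y_n)}{\psi(s_n)}\le\Big(\sum_{j>j_0+s_n}\big(p_j(y_n)\big)_+^2\Big)^{1/2}+\rho\|y_n\|.
\end{equation}
The assertion follows from \eqref{eq:wave1}--\eqref{eq:wave3}.
\end{proof}

Let $T_n=\max\{t_n,s_{-1},s_0,\dots,s_{n-1}\}$ be the largest time reached before $y_n$ is computed. The set
\[
\mathcal J=\{n\in\N\mid s_n-T_n\ge2^{1-s_n}\}
\]
collects the iterations which go noticeably past that time. Each of them meets constraints which have never acted before, and they account for a fixed fraction of $V_n$, up to an additive constant.

\begin{prop}\label{prop:clock}
The following hold.
\begin{enumerate}
\item\label{prop:clock1} For every $n\in\mathcal J$, $\displaystyle\|g(y_n)\|^2\ge\sum_{j>j_0+s_n}\big(p_j(y_n)\big)_+^2$.
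\item\label{prop:clock2} For every $n\in\N$, $\displaystyle V_n\le2\Lambda^4\Big(3+\sum_{k\in\mathcal J,\ k<n}\gamma_k^2\Big)$.
\end{enumerate}
\end{prop}

\begin{proof}
(\ref{prop:clock1}) Fix an integer $j>j_0+s_n$, and set $k=\lceil2^jT_n\rceil$ and $\tau=k2^{-j}$. Since $s_n-T_n\ge2^{1-j}$,
\begin{equation}\label{eq:tau}
T_n\le\tau\le s_n-2^{-j}.
\end{equation}
In particular, $\tau\le j$ and $(j,k)\in I$. For $t\in\R$, let
\[
E_t=\big\{x\in\HH\ \big|\ q_{j,k}(x)=2^{-j}\ \text{and}\ c_{j,k}(x)=2^{-j}(t-\tau-1)\big\}.
\]
If $x\in E_t$ with $t\le\tau$, then $q_{j,k}(x)+c_{j,k}(x)\le0$ and $c_{j,k}(x)\le-2^{-j}$. By \eqref{eq:h} and \eqref{eq:parts}, $g_{j,k}(x)=0$ and $b_{j,k}(x)=-2^{-j}$. Therefore, for all real $t'$ and $\lambda$,
\[
x\in E_t,\quad t\le\tau,\quad x'\in E_{t'}\quad\Rightarrow\quad x'-\lambda Bx\in E_{t'+\lambda}.
\]
Since $j>j_0$, both $y_{-1}$ and $z_0$ belong to $E_0$. By \eqref{eq:tau}, the times $t_0,\dots,t_n$ and $s_{-1},\dots,s_{n-1}$ are at most $\tau$. By induction, $z_\nu\in E_{t_\nu}$ and $y_\nu\in E_{s_\nu}$ for $0\le\nu\le n$. Hence $q_{j,k}(y_n)+c_{j,k}(y_n)=2^{-j}(s_n-\tau)\ge4^{-j}$. By \eqref{eq:h}, $\nabla h_j(q_j(y_n)+c_j(y_n))$ is a unit vector, so $\|g_j(y_n)\|=\mu_j(y_n)\ge(p_j(y_n))_+$. It remains to square and sum over $j$.

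(\ref{prop:clock2}) Set $d_k=T_k-t_k\ge0$ and $L_k=\max\{d_k,\lambda_k\}$. Since $T_{k+1}=\max\{t_{k+1},T_k,s_k\}$, we have $d_{k+1}=L_k-\min\{L_k,\gamma_k\}$. Moreover, $\min\{L_k,\gamma_k\}\ge\gamma_k/\Lambda$. Thus
\[
d_{k+1}^2+\Lambda^{-2}\gamma_k^2\le L_k^2\le d_k^2+2\lambda_k(\lambda_k-d_k)_+.
\]
As $d_0=0$ and $\lambda_k-d_k=s_k-T_k$, summation gives
\[
V_n\le2\Lambda^2\sum_{k<n}\lambda_k(s_k-T_k)_+.
\]
A term with $k\in\mathcal J$ is at most $\lambda_k^2\le\Lambda^2\gamma_k^2$. Since $s_k\ge t_{k+1}/\Lambda$, the other terms add up to at most
\[
2\Lambda\sum_{k\in\N}\gamma_k2^{-t_{k+1}/\Lambda}\le2\Lambda\int_0^{+\infty}2^{-t/\Lambda}\,dt\le3\Lambda^2.\qedhere
\]
\end{proof}

\begin{teo}\label{teo:main}
Let $B$ be the operator of Example~\ref{ex:main}, let $\Lambda\ge1$, and let $y_{-1}$ and $z_0$ satisfy \eqref{eq:start}. There exists $C_0\ge2$ such that every run of Algorithm~\ref{alg:main} with these data has the following properties.
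\begin{enumerate}
\item\label{teo:main1} If $V_n\ge C_0$ and $x\in\{y_n,z_n\}$, then
\[
\|x-z_0\|\ge\frac{\sqrt{V_n}}{8\Lambda^2\lceil\log_2V_n\rceil^2}.
\]
In particular, if $\sum_n\gamma_n^2=+\infty$, then $\|y_n\|\to+\infty$ and $\|z_n\|\to+\infty$.
\item\label{teo:main2} If $\sum_n\gamma_n^2<+\infty$, then $(y_n)_{n\in\N}$ and $(z_n)_{n\in\N}$ are bounded, and none of their weak cluster points belongs to $\zer B$.
\item\label{teo:main3} For every $n\in\N$ and $x\in\{y_n,z_n\}$,
\[
\|Bx\|\ge\frac1{C_0(2+\|x\|)\log^3(2+\|x\|)}.
\]
\end{enumerate}
Consequently, no subsequence of $(y_n)_{n\in\N}$ or of $(z_n)_{n\in\N}$ converges weakly to a point in $\zer B$.
\end{teo}

\begin{proof}
(\ref{teo:main1}) Set $m=\lceil\log_2V_n\rceil$. For $k<n$, the error term of Proposition~\ref{prop:wave} at iteration $k$ is at most $C\exp(C2^m-3^m)$. Choose $C_0\ge12\Lambda^4$ so large that $V_n\ge C_0$ implies $m\ge j_0$ and $C\exp(C2^m-3^m)\le1/(4m^2)$. Propositions~\ref{prop:wave} and~\ref{prop:clock} then give
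\[
\|g(y_k)\|\ge\frac1{4m^2}\quad\text{for }k\in\mathcal J,\ k<n,
\qquad\text{and}\qquad
\sum_{k\in\mathcal J,\ k<n}\gamma_k^2\ge\frac{V_n}{4\Lambda^4}.
\]
On the other hand, \eqref{eq:algo}, \eqref{eq:B}, and $g\ge0$ yield
\[
q(z_0)-q(y_n)\ge q(z_0)-q(z_n)=\sum_{k<n}\gamma_kg(y_k).
\]
By \eqref{eq:positive}, $\|x-z_0\|^2\ge\sum_{k<n}\gamma_k^2\|g(y_k)\|^2\ge V_n/(64\Lambda^4m^4)$.

(\ref{teo:main2}) For each $l$, the coordinates $w_l$ form a run of Algorithm~\ref{alg:main} for the operator $\zeta\mapsto\ii2^{-l}\zeta$ on $\CC$. For $l>j_0$, both initial points of this run equal $1/l$. Lemma~\ref{lem:growth}(\ref{lem:growth2}) shows that, for $x\in\{y_n,z_n\}$,
\begin{equation}\label{eq:rotation}
l>j_0\ \text{ and }\ 2^l\ge20\Lambda\sqrt{V_n}\quad\Rightarrow\quad|w_l(x)|\ge\frac1{2l}.
\end{equation}
If $(V_n)_{n\in\N}$ is bounded, the iterates are bounded by Lemma~\ref{lem:growth}(\ref{lem:growth1}), and one index $l$ satisfies the conditions in \eqref{eq:rotation} for all $n$. Every weak cluster point then has $w_l\ne0$, so it is not a zero by Proposition~\ref{prop:B}(\ref{prop:B3}).

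(\ref{teo:main3}) Set $W=2+V_n$. By (\ref{teo:main1}) if $V_n\ge C_0$, and trivially otherwise, $\sqrt W\le C(2+\|x\|)\log^2W$. This implies $W^{1/4}\le C(2+\|x\|)$, and hence $\log W\le C\log(2+\|x\|)$. For the smallest $l$ allowed in \eqref{eq:rotation}, we therefore have
\[
l2^l\le C\sqrt W\log W\le C(2+\|x\|)\log^3(2+\|x\|).
\]
Since $\|Bx\|\ge2^{-l}|w_l(x)|\ge1/(2l2^l)$, the assertion follows after enlarging $C_0$.

The last claim follows from (\ref{teo:main1}) and (\ref{teo:main2}), because weakly convergent sequences are bounded.
\end{proof}

A translation gives the statement announced in the introduction.

\begin{cor}\label{cor:main}
There exist a continuous monotone operator $B\colon\ell^2\to\ell^2$, which is the saddle operator of a $C^1$ convex-concave function, and a point $\widehat x\in\zer B$ such that $\|Bx\|\le8\|x-\widehat x\|$ for every $x$, and such that the following holds. Let $x_{-1}$ and $x_0$ be finitely supported, let $(\gamma_n)_{n\ge-1}$ be any sequence in $\RPP$, and let $(x_n)_{n\in\N}$ be generated by FRB \eqref{eq:FRB} or by FBF \eqref{eq:FBF}.
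\begin{enumerate}
\item\label{cor:main1} If $\sum_n\gamma_n^2=+\infty$, then $\|x_n\|\to+\infty$.
\item\label{cor:main2} If $\sum_n\gamma_n^2<+\infty$, then $(x_n)_{n\in\N}$ is bounded, $\inf_{n\ge1}\|Bx_n\|>0$, and no weak cluster point of $(x_n)_{n\in\N}$ belongs to $\zer B$.
\end{enumerate}
\end{cor}

\begin{proof}
Consider first the operator \eqref{eq:B} and initial points $x_{-1},x_0\in a+\HH_{00}$. By Remark~\ref{rem:instances}, both methods are runs of Algorithm~\ref{alg:main} with $\Lambda=1$ and $y_{-1}=x_0$. We have $z_0=x_0$ for FBF and $z_0=x_0-\gamma_{-1}(Bx_0-Bx_{-1})$ for FRB. Thus \eqref{eq:start} holds by Proposition~\ref{prop:B}(\ref{prop:B4}), and Theorem~\ref{teo:main} applies. Now replace $B$ by $B(\cdot+a)$, set $\widehat x=-a$, and identify $\HH$ with $\ell^2$ by enumerating its real coordinates.
\end{proof}

\begin{rem}\label{rem:main}
\begin{enumerate}
\item Under the condition on $\theta$ recalled in Section~\ref{sec:prob}, the linesearch \eqref{eq:LS} produces bounded iterates, so it falls under Corollary~\ref{cor:main}(\ref{cor:main2}). This agrees with \cite[Theorem~4.5]{MR}, since \eqref{eq:B} is not uniformly continuous on the ball of radius $2$. Indeed, at the point whose only nonzero coordinate is $p_j=1$, increasing $q_{j,0}$ by $4^{-j}$ changes $g$ by at least $1$ in norm.
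\item The four-operator method in \cite[Algorithm~5.2]{MR} reduces to \eqref{eq:FRB} when its other operators vanish. Likewise, the methods in \cite[Theorem~2.3]{BD} and \cite[Algorithm~3.1]{ABGR} contain \eqref{eq:FBF}. Hence no rule for choosing positive step-sizes makes any of them converge weakly to a solution for all continuous monotone operators.
\item The problem itself is solvable by other means. For instance, the proximal point algorithm with a constant step-size converges weakly to a zero of $B$ from every initial point \cite{Rock76}.
\end{enumerate}
\end{rem}

\section{Discontinuous Operators in Finite Dimension}\label{sec:finite}

In finite dimension, \cite[Theorem~4.5]{MR} needs no regularity beyond continuity. Moreover, when $v_n\neq0$, the proof that the linesearch \eqref{eq:LS} stops uses only the local boundedness of $B$ \cite[Proposition~4.2]{MR}. This suggests trying FRB on discontinuous operators, such as those obtained from subgradients of a nonsmooth saddle function. The following example shows that, here too, no choice of positive step-sizes works in general.

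\begin{example}\label{ex:finite}
Let $\HH=\R\times\CC\times\CC$, which is $\R^5$, with points $x=(p,q,w)$. Let $e_1,e_2,e_3$ be the cube roots of unity and let $h(q)=\max_k\scal{e_k}{q}$, so that $|q|/2\le h(q)\le|q|$. Let $G(q)=e_k$, where $k$ is the first index attaining the maximum. Define
\[
\mu(x)=\big(p+h(q)\big)_+\qquad\text{and}\qquad Bx=\big(p-\mu(x),\ \mu(x)G(q),\ \ii w\big).
\]
Then $B$ is a selection of the saddle operator of
\[
\Phi(x)=\tfrac12\big(\mu(x)^2-p^2\big)-\re w\,\im w,
\]
which is convex in $(q,\re w)$ and concave in $(p,\im w)$. Thus $B$ is monotone. It is piecewise linear, $B0=0$, and $\|Bx\|\le2\|x\|$. At a saddle point of $\Phi$, and in particular at a zero of $B$, we have $w=0$ and $\max\{h(q),-p\}=0$. Hence all the saddle points have the form $(\overline p,0,0)$.
\end{example}

\begin{teo}\label{teo:finite}
In the context of Example~\ref{ex:finite}, let $x_{-1}=x_0$ satisfy $p(x_0)>0$ and $w(x_0)\ne0$. Let $(\gamma_n)_{n\ge-1}$ be any sequence in $\RPP$, and let $(x_n)_{n\in\N}$ be generated by FRB \eqref{eq:FRB} or by FBF \eqref{eq:FBF}. Then $(x_n)_{n\in\N}$ does not converge to a saddle point of $\Phi$.
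\end{teo}

\begin{proof}
We use the notation of Remark~\ref{rem:instances}, so that $y_{-1}=z_0=x_0$, and we set $Y_n=q(y_n)$ and $Z_n=q(z_n)$. Suppose that $x_n\to\overline x=(\overline p,0,0)$. We will show that $\sum_n\gamma_n^2<+\infty$, and then that $w(z_n)$ does not tend to $0$.

When $p>0$, the first component of $Bx$ is $-h(q)$. By induction,
\[
p(y_n)\ge p(z_n)\ge p(x_0)>0\qquad\text{and}\qquad p(z_{n+1})=p(z_n)+\gamma_nh(Y_n).
\]
For both methods, it follows that $\overline p>0$, that $(p(z_n))_{n\in\N}$ is bounded, and that
\begin{equation}\label{eq:sumY}
\sum_{n\in\N}\gamma_n|Y_n|<+\infty.
\end{equation}

\emph{Step 1: $\gamma_n\to0$, and both $y_n$ and $z_n$ tend to $\overline x$.} For FBF, $\gamma_np(x_0)\le|Z_{n+1}-Z_n|\to0$. For FRB, \eqref{eq:FRB} gives
\[
\scal{Y_n-Y_{n+1}}{G(Y_n)}\ge\gamma_{n+1}\mu(y_n)+\gamma_n\big(\mu(y_n)-\mu(y_{n-1})\big).
\]
Since $Y_n\to0$ and $\mu(y_n)\to\overline p$, we get $\gamma_{n+1}\le\delta_n(1+\gamma_n)$ with $\delta_n\to0$. Hence $(\gamma_n)_{n\in\N}$ is bounded, and then $\gamma_n\to0$. In both cases, $z_n-y_n=\gamma_nBx_n\to0$, which proves the claim.

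\emph{Step 2: $\sum_n\gamma_n^2<+\infty$.} Define $\Psi(Z)=\big(h(Z)-\frac9{10}|Z|\big)_+^2$ for $Z\in\CC$. This function is positively homogeneous of degree two, and
\begin{equation}\label{eq:Psi}
|\Psi(Z)-\Psi(Z')|\le|Z-Z'|\,(|Z|+|Z'|).
\end{equation}
For all $k$ and $k'$, we have $\Psi(e_k)=1/100$ and $\Psi(e_k-e_{k'})=0$. Indeed, for $k\ne k'$, $h(e_k-e_{k'})=3/2$ and $|e_k-e_{k'}|=\sqrt3$. By continuity, there exists $\varepsilon\in\left]0,1\right[$ such that, for all $k$ and $k'$,
\begin{equation}\label{eq:drop}
|U-e_k|\le3\varepsilon\ \text{ and }\ |U'-(e_k-e_{k'})|\le3\varepsilon\quad\Rightarrow\quad\Psi(U)-\Psi(U')\ge\frac1{200}.
\end{equation}
By Step 1, for all large $n$, $\mu(y_n)$ and $\mu(\widetilde y_n)$ differ from $\overline p$ by at most $\varepsilon\overline p$. Fix such an $n$, and set $\beta_n=\overline p\gamma_n$, $e_k=G(q(\widetilde y_n))$, and $e_{k'}=G(Y_n)$. It follows from \eqref{eq:algo} that
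\[
|Z_n-\beta_ne_k|\le|Y_n|+\varepsilon\beta_n,\qquad|Z_{n+1}-\beta_n(e_k-e_{k'})|\le|Y_n|+2\varepsilon\beta_n,\qquad|Z_{n+1}-Z_n|\le2\beta_n.
\]
If $|Y_n|\le\varepsilon\beta_n$, then \eqref{eq:drop} gives $\Psi(Z_n)-\Psi(Z_{n+1})\ge\beta_n^2/200$. Otherwise, $\beta_n<|Y_n|/\varepsilon$ and $|Z_n|+|Z_{n+1}|\le2|Y_n|+6\beta_n\le8|Y_n|/\varepsilon$, so \eqref{eq:Psi} gives $|\Psi(Z_n)-\Psi(Z_{n+1})|\le16\beta_n|Y_n|/\varepsilon$. In either case,
\[
\frac{\beta_n^2}{200}\le\Psi(Z_n)-\Psi(Z_{n+1})+\frac{17}{\varepsilon}\beta_n|Y_n|.
\]
The claim follows by summation, from $\Psi\ge0$ and \eqref{eq:sumY}.

\emph{Step 3: for every $n\in\N$, $w(z_n)\ne0$ and $|w(\widetilde y_n)|\le3|w(z_n)|$.} For FBF this is clear, since $\widetilde y_n=z_n$ and $w(z_{n+1})=(1-\gamma_n^2-\ii\gamma_n)w(z_n)$. For FRB, we show by induction that $w(y_{n-1})\neq0$ and that $\zeta_n=w(z_n)/w(y_{n-1})$ satisfies $\re((1+\ii)\zeta_n)\ge1/2$. This implies $|\zeta_n|\ge1/3$, as required. We have $\zeta_0=1$. If the assertion holds for $n$, then $\omega=(1+\ii)(\zeta_n-\ii\gamma_n)$ satisfies $\re\omega\ge1/2+\gamma_n$. Hence $w(y_n)=(\zeta_n-\ii\gamma_n)w(y_{n-1})\ne0$, and
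\[
\zeta_{n+1}=1-\ii\gamma_n+\frac{\ii\gamma_n}{\zeta_n-\ii\gamma_n}.
\]
Using $\ii(1+\ii)^2=-2$ and $2\gamma_n\le(1/2+\gamma_n)^2$, we obtain
\[
\re\big((1+\ii)\zeta_{n+1}\big)=1+\gamma_n-2\gamma_n\re\frac1\omega\ge1+\gamma_n-\frac{2\gamma_n}{1/2+\gamma_n}\ge\frac12.
\]

Finally, \eqref{eq:energy} applied to the component $w$, together with Step 3, gives $|w(z_{n+1})|^2\ge(1-9\gamma_n^2)|w(z_n)|^2$. Since no $w(z_n)$ vanishes and $\sum_n\gamma_n^2<+\infty$, the sequence $(w(z_n))_{n\in\N}$ does not tend to $0$. This contradicts Step 1.
\end{proof}

\section{Conclusion}\label{sec:conclu}

We have shown that two restrictions in the convergence theorem of Mu\~noz Garc\'ia and Rold\'an come from the FRB iteration itself and not from their linesearch. Continuity alone in $\ell^2$, and local boundedness alone in $\R^5$, allow problems and initial points for which no sequence of positive step-sizes yields convergence to a solution. The same is true for FBF. The initial points that we cover form a dense set in the first case and an open set in the second, and we do not claim failure from every initial point. Our theorems do not address averaged iterates \cite{Bruck}, anchored or inertial variants, a reflection coefficient chosen independently of the step-sizes \cite{OTL}, or ratios $\lambda_n/\gamma_n$ which approach $0$ or $+\infty$. They show that a version of FRB which converges for all continuous monotone operators has to change more than the rule for choosing its positive step-sizes.

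\end{document}
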